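# Logarithmic Limits of Distributed Consensus Observers Based $H_\infty$ Control of Dissipative PDE Systems Using Remote Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how far the $H_\infty$ attenuation level of a dissipative partial differential equation (PDE) can be lowered by enlarging its sensor network (SN). The PDE is one dimensional, of order $2m$, with constant coefficients and sine eigenfunctions. Its $p$ noisy point sensors must stay at distance at least $d>0$ from the point disturbance sources. The cost weights finitely many modes and does not weight the control. First, for large $p$, no causal controller achieves a level below an explicit multiple of $d^{2m}/(\log p)^{2m-1}$, whatever the placement and topology. Second, finite dimensional distributed consensus observers attain this order if the PDE is linear, the weighted and unstable modes are fully actuated, and the SN is strongly connected and evenly spread on both sides of each source. For second order equations the two bounds agree, including the constant. Third, under the same conditions, the optimal level of the truncated slow system has the correct order when the eigenvalue separation parameter satisfies $\varepsilon\sqrt p\to0$. It is too small by an unbounded factor when $\varepsilon\sqrt p/(\log p)^{2m-1}\to\infty$. The results are applied to reaction-diffusion and Kuramoto-Sivashinsky equation (KSE) systems.**

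## I. Introduction

Finite dimensional controllers for dissipative PDEs are usually designed on a few slow modes. Wu and Wang [1] combined this approach with an SN. Each node runs a distributed consensus observer (DCO) of the slow modes, and a bilinear matrix inequality (BMI) certifies an $H_\infty$ level for the slow system. In their KSE example, four nodes lower the certified level from $2.2275$ to $0.8933$. They also remark that, under additional assumptions, the certificate can be transferred to the PDE. Two questions follow. How small can the level be made with $p$ nodes? When does the slow system predict it correctly?

For fixed sensors, stability with sufficiently many modes is well understood [2]–[4], and so is the convergence of approximate $H_\infty$ designs [5]. Zhang and Morris [6] showed that many inaccurate sensors can replace an accurate one in Kalman filtering of PDEs. Li and Sanfelice [7] used interconnected observers to lower $H_\infty$ gains. Vanishing-noise limits of finite dimensional filters were found in [8]. Logarithmic error bounds are known for the sideways heat equation [9], where the reconstruction may use the whole measurement record. To the author's knowledge, these works do not give the rate at which the best level under *causal* feedback improves with the number of nodes.

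This paper finds that rate for the systems of Section II, whose sensors cannot approach the disturbance sources. The contributions are as follows.

1. A lower bound of order $(\log p)^{-(2m-1)}$ holds for all causal controllers, including nonlinear and infinite dimensional ones. It allows nonlinearities such as that of the KSE.
2. For linear PDEs, under the actuation and network conditions in the abstract, the DCOs of [1] attain this order on the PDE itself. They are asymptotically optimal when $m=1$. For $m\ge2$ the exact constant is left open.
3. Under the same conditions, the slow-system optimum ceases to describe the PDE at $\varepsilon\approx p^{-1/2}$, up to a power of $\log p$. With a fixed number of modes it is $O(p^{-1/2})$, far below what any controller can deliver.

The main idea is that the SN behaves like a perfect sensor with a delay of order $d^{2m}/(\log p)^{2m-1}$. One family of outer functions expresses this delay in both bounds. Related multipliers are used to estimate the cost of fast controls [10], and the entire test function below is a form of flatness [11]. Truncated convolution operators govern $H_\infty$ problems with a true delay [12]. The synthesis step (Lemma 5) is assembled from known tools: $H_\infty$ filtering [13], storage functions [14] and strong consensus coupling [15].

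*Notations*: $|\cdot|$ is the Euclidean or induced matrix norm. $\|\cdot\|$ is the $L^2$ norm over the time interval in use, and also over space for distributed signals. $\|\cdot\|_Z$ restricts the spatial integral to $Z$. Constants $C$ do not depend on $p$, the number of modes, the sensor positions, the graph or the signals. Asymptotic notation refers to $p\to\infty$ unless stated otherwise.

$H^\infty$ and $H^2$ are the Hardy spaces of the right half-plane. A function in $H^\infty$ is identified with its causal Fourier multiplier, which acts on $L^2(-\infty,0)$ and commutes with differentiation. Three standard facts are used [16].

- (Smirnov) If $F\in H^\infty$, $\Theta$ is outer and $F/\Theta$ is bounded on the imaginary axis, then $F/\Theta\in H^\infty$.
- (Phragmén–Lindelöf) A holomorphic function of growth $O(e^{C|s|^\alpha})$, $\alpha<1$, is bounded in the half-plane by the supremum of its boundary modulus.
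- (Paley–Wiener) $H^2$ consists of the transforms of $L^2$ signals that vanish for $t<0$.

## II. Preliminaries and Problem Statement

### A. Dissipative PDE systems with remote SNs

Let $P$ be a real polynomial of degree $m\ge1$ with leading coefficient $-a<0$, and let $\mathcal A=P(-\partial_z^2)$. On $\Omega=[0,\pi]$ consider

$$\partial_t x=\mathcal Ax+f(x)+\sum_{k=1}^{q_u}\delta(z-z_{u,k})u_k+\sum_{l=1}^{q_w}\delta(z-\zeta_l)w_l,\tag{1}$$

with $\partial_z^{2k}x=0$ at both ends for $0\le k<m$. The map $f:H_0^1\to L^2$ is locally Lipschitz, and $\|f(x)\|_{L^2}=o(\|x\|_{H^1})$ as $x\to0$. Examples are $f=-x^3$ and $f=-x\,\partial_zx$. Node $i$ measures

$$y_i(t)=x(z_i,t)+v_i(t),\qquad z_i\in Z,\quad i=1,\dots,p.\tag{2}$$

*Assumption 1:* The sensing region $Z\subset\Omega$ is a finite union of closed intervals of positive length and contains no actuator. There are $d,d_0>0$ such that each interval $I_l=\{|z-\zeta_l|\le d+d_0\}$ lies in $(0,\pi)$, contains no other source, and satisfies
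$$Z\cap I_l=\{d\le|z-\zeta_l|\le d+d_0\}.$$

The topology is a directed graph with weights $m_{ij}\ge0$. A sequence of SNs indexed by $p$ is called *regular* if each graph is strongly connected and $Z$ splits into $p$ intervals of length at most $c_0/p$, the $i$-th containing $z_i$. Here $c_0$ is fixed.

### B. Modal decomposition and spillover

The eigenvalues of $\mathcal A$ are $\lambda_j=P(j^2)$, with eigenfunctions $\phi_j=\sqrt{2/\pi}\sin jz$. Write $x=\sum_jx_j\phi_j$. Let $x_s$ collect the first $n$ modes and $x_f$ the others. For $f=0$ the slow system is

$$\dot x_s=A_sx_s+B_{u,s}u+B_{w,s}w,\qquad y=C_sx_s+\bar v,\tag{3}$$

where $A_s=\operatorname{diag}(\lambda_j)$, $B_{u,s}=[\phi_j(z_{u,k})]$, $B_{w,s}=[\phi_j(\zeta_l)]$ and $\bar v=v+C_fx_f$. The matrices $C_s$ and $C_f$ have entries $\phi_j(z_i)$, and $C_{s,i}$ is the $i$-th row of $C_s$.

The cost involves a fixed number $r\le n$ of modes. The subscript $c$ denotes restriction to the first $r$ modes.

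*Assumption 2:* $\lambda_j<0$ for $j>r$, and $B_{u,c}$ has rank $r$. The $r\times r$ weight $Q\ge0$ satisfies $\beta\triangleq|Q^{1/2}B_{w,c}|>0$.

The separation parameter of [1] is $\varepsilon=|\lambda_L|/|\lambda_{n+1}|\asymp n^{-2m}$, where $\lambda_L$ is the largest nonzero eigenvalue.

*Lemma 1:* Under Assumptions 1 and 2, the transfer matrices from $w$ and $u$ to $C_fx_f$ have $H^\infty$ norm at most
$$\delta_{n,p}\triangleq C\varepsilon\sqrt p.\tag{4}$$

*Proof:* Let $\zeta$ be a source or actuator position. Telescoping gives
$$S_j(z,\zeta)\triangleq\sum_{k\le j}\phi_k(z)\phi_k(\zeta)=\frac{\sin (j+1)z\,\sin j\zeta-\sin jz\,\sin (j+1)\zeta}{\pi(\cos z-\cos\zeta)},\tag{5}$$
which is bounded uniformly in $j$ and $z\in Z$. The $\lambda_j$ eventually decrease. Hence, for $\operatorname{Re}s\ge0$, the sequence $(s-\lambda_j)^{-1}$, $j>n$, has supremum and total variation at most $C/|\lambda_{n+1}|$. Summation by parts bounds each matrix entry by $C\varepsilon$. □

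### C. Problem statement

A *causal controller* is any rule that computes $u$ from the past measurements of all nodes and returns $u=0$ as long as $y=0$. It achieves the level $\gamma$ if

$$\int_0^{t_f}x_c^TQx_c\,dt\le\gamma^2\int_0^{t_f}(|w|^2+|v|^2)\,dt\tag{6}$$

for all $t_f$, all bounded disturbances and all closed-loop mild solutions starting from zero. Let $\Gamma(p)$ be the infimum of these levels over all causal controllers and all $z_1,\dots,z_p\in Z$.

The controller of [1], reading only the first node, is

$$\dot{\hat x}_i=A_s\hat x_i+B_{u,s}u+L_i(y_i-C_{s,i}\hat x_i)+\sum_jm_{ij}G_{ij}(\hat x_i-\hat x_j),\qquad u=K\hat x_1,\tag{7}$$

with $\hat x_i(0)=0$. For $f=0$ and a given SN, define two infima over its gains.

- $\gamma_{\rm PDE}(n,p)$ is the best level in (6) with an exponentially stable closed-loop PDE. Clearly $\gamma_{\rm PDE}\ge\Gamma$.
- $\gamma_{\rm slow}(n,p)$ is the best level for an exponentially stable loop (3), (7), when $\bar v$ is a free disturbance and replaces $v$ in (6).

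The problem is to determine $\Gamma$, $\gamma_{\rm PDE}$ and $\gamma_{\rm slow}$ for large $p$.

*Remark 1:* $\gamma_{\rm slow}^2$ is the infimum of the BMI problem [1, (35)] with state weight $\operatorname{diag}(Q,0)$ and $R=0$, taken over all nonlinearity bounds $\kappa_1>0$. All of these bounds are valid when $f=0$. Indeed, the BMI implies the slow-system inequality. Conversely, the strict bounded real lemma yields the BMI once its multiplier is large and $\kappa_1$ is small.

## III. Limits of DCOs-Based $H_\infty$ Control

Assumptions 1 and 2 hold throughout. Put
$$\alpha=\frac1{2m},\qquad c_-=a^{-\alpha}\sin\frac{\pi}{4m},\qquad c_+=a^{-\alpha}\cos\frac{\pi}{4m},$$
$$\gamma_\pm(p)=\frac{4\beta\,(c_\pm d)^{2m}}{\pi^2(2m-1)}\left(\frac{2}{\log p}\right)^{2m-1}.\tag{8}$$

### A. The equivalent delay

For $c,\ell>0$, let $W=(\ell/c)^{2m}$ and
$$\Theta(s)=\exp\left(-\frac{2s}{\pi}\int_W^\infty\frac{c\nu^\alpha-\ell}{s^2+\nu^2}\,d\nu\right).\tag{9}$$
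This outer function is real on the real axis, and
$$|\Theta(\mathrm i\omega)|=\min\{1,e^{\ell-c|\omega|^\alpha}\}.$$
Its delay at zero frequency is
$$h=\frac2\pi\int_W^\infty\frac{c\nu^\alpha-\ell}{\nu^2}\,d\nu=\frac{2\ell}{\pi(2m-1)W}=\frac{2c^{2m}}{\pi(2m-1)\ell^{2m-1}}.\tag{10}$$
Note that $\gamma_\pm=2\beta h/\pi$ when $c=c_\pm d$ and $\ell=\frac12\log p$.

*Lemma 2:* Suppose that $\ell\ge8$ and $\rho\triangleq\pi(2m-1)\ell^{-2/3}\le1$. Then
$$|\Theta(\mathrm i\omega)-e^{-\mathrm ih\omega}|\le\rho h|\omega|,\tag{11}$$
and every vector-valued $\xi\in H^1(-\infty,0)$ satisfies
$$\|\xi\|\le\left(\tfrac2\pi+3\sqrt\rho\right)h\|\dot\xi\|+2\rho^{-1/2}\|\Theta\xi\|.\tag{12}$$

*Proof:* Formula (9) extends analytically to $|s|<W$. For $|\omega|\le W/2$ and $\nu\ge W$,
$$0\le\frac1{\nu^2-\omega^2}-\frac1{\nu^2}\le\frac{4\omega^2}{3W^2\nu^2}.$$
The left side of (11) is then at most $4h|\omega|^3/(3W^2)$. This proves (11) for $|\omega|\le W\ell^{-1/3}$. For larger $|\omega|$, the right side of (11) is at least $2$ by (10).

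Thus $(\Theta-e^{-hs})/s$ lies in $H^\infty$ and has norm at most $\rho h$. By causality,
$$N\triangleq\|\xi\|_{L^2(-\infty,-h)}\le\|\Theta\xi\|+\rho h\|\dot\xi\|.$$
Also $|\xi(-h)|^2\le2N\|\dot\xi\|$. Wirtinger's inequality bounds the norm of $\xi-\xi(-h)$ on $(-h,0)$ by $(2h/\pi)\|\dot\xi\|$. Therefore
$$\|\xi\|\le N+(2hN\|\dot\xi\|)^{1/2}+\tfrac{2h}\pi\|\dot\xi\|.$$
The middle term is at most $\sqrt\rho\,h\|\dot\xi\|+N/(2\sqrt\rho)$, and (12) follows. □

The next lemma relates $c_\pm$ to the PDE. Fix $\sigma>\max\{0,\max_{\xi\in\mathbb R}P(\xi^2)\}$, and let
$$G(z,\zeta;s)=\sum_j\frac{\phi_j(z)\phi_j(\zeta)}{s-\lambda_j}.$$

*Lemma 3:* (i) If $0<\theta<c_-$, then $|G(z,\zeta_l;\sigma+\mathrm i\omega)|\le Ce^{-\theta d|\omega|^\alpha}$ for $z\in Z$.

(ii) There is a function $E(z,s)$, smooth in $z$ and entire in $s$, with $P(-\partial_z^2)E=sE$ and $E(0,s)=1$. For fixed $\theta>c_+$ and $d_1>0$, all $|z|\le d_1$ and $0\le k\le2m$,
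$$|\partial_z^kE(z,s)|\le Ce^{C|s|^\alpha},\qquad(1+|\omega|)\,|\partial_z^kE(z,\mathrm i\omega)|\le Ce^{\theta d_1|\omega|^\alpha}.$$

*Proof:* See Appendix A. □

### B. A lower bound for all controllers

We construct a disturbance that moves the weighted modes for a time $h$ while remaining almost invisible throughout $Z$.

*Theorem 1:* Under Assumptions 1 and 2, the system (1), (2) satisfies
$$\Gamma(p)\ge(1-o(1))\,\gamma_-(p).$$

*Proof:* Fix $0<\theta<c_-$. In (9) take $c=\theta d$ and $\ell=\frac12\log p+\log\log p$. Choose a unit vector $b$ with $|Q^{1/2}B_{w,c}b|=\beta$. Let
$$\psi(t)=\sqrt{2/h}\,\cos\frac{\pi t}{2h}\quad\text{on }[0,h],$$
and $\psi=0$ elsewhere, so that $\|\psi\|=1$.

Let $\Theta^*$ be the multiplier $\overline{\Theta(\mathrm i\omega)}$. The signal $\Theta^*\psi$ is real and has norm at most $1$. It is bounded because its transform is integrable. For $t\le0$ define
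$$w(t)=e^{\sigma t}(\Theta^*\psi)(t)\,b.$$
Let $x$ be the response of (1) with $f=0$ and $u=0$, defined by convolution from $t=-\infty$.

*Step 1: The sensors see little.* We have $e^{-\sigma t}x(z_i,t)=F_i\Theta^*\psi$, where $F_i(s)=\sum_lb_lG(z_i,\zeta_l;s+\sigma)\in H^\infty$. By Lemma 3(i) and Smirnov's theorem, $F_i/\Theta\in H^\infty$. On the imaginary axis,
$$F_i\overline\Theta=\frac{F_i}{\Theta}-\frac{F_i}{\Theta}\,(1-|\Theta|^2).$$
The first multiplier is causal, so its response to $\psi$ vanishes for $t<0$. The second vanishes for $|\omega|\le W$ and has modulus at most $Ce^{-\ell}$ elsewhere. Hence, on $(-\infty,0)$,
$$\|w\|\le1,\qquad\sum_i\|x(z_i,\cdot)\|^2\le Cpe^{-2\ell}=o(1).\tag{13}$$

*Step 2: The weighted modes move.* We have
$$e^{-\sigma t}x_c=(s+\sigma-A_c)^{-1}B_{w,c}b\,\Theta^*\psi.$$
The resolvent has norm at most $1/|\omega|$ on the axis. By (11), replacing $\Theta^*\psi$ with $\psi(\cdot+h)$ changes this signal by at most $C\rho h$ in $L^2$. On $(-h,0)$, the response to $\psi(\cdot+h)$ is $B_{w,c}b\int_0^{t+h}\psi$, with an $L^2$ error $O(h^2)$. This integral has norm $2h/\pi$, and $e^{\sigma t}=1+O(h)$ there. Thus
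$$\|Q^{1/2}x_c\|\ge(1-o(1))\,2\beta h/\pi.\tag{14}$$

*Step 3: Finite horizon.* Set $w$ to zero before $-T$. The weighted input-output maps above are bounded, so the responses converge in $L^2(-\infty,0)$ as $T\to\infty$. For large $T$, depending on $p$, (13) and (14) therefore hold for a trajectory starting from zero. Shift it to $[0,T]$.

*Step 4: Nonlinearity and feedback.* Let $x^\eta$ solve (1) with $u=0$ and disturbance $\eta w$. On $(0,T]$, the eigenfunction expansion gives
$$\|e^{t\mathcal A}\|_{L^2\to H^1}=O(t^{-1/2}),\qquad\|e^{t\mathcal A}\delta(\cdot-\zeta_l)\|_{H^1}=O(t^{-3/4}).$$
As long as $\|x^\eta\|_{H^1}=O(\eta)$, the contribution of $f$ to Duhamel's formula is $o(\eta)$. By continuation, $x^\eta=\eta x+o(\eta)$ in $C([0,T];H_0^1)$ as $\eta\to0$.

Take $v_i=-x^\eta(z_i,\cdot)$. Then $y=0$, so $x^\eta$ is a closed-loop solution for every causal controller. Divide (6) by $\eta^2$ and let $\eta\to0$. By (13) and (14), $\gamma\ge(1-o(1))\,2\beta h/\pi$, uniformly in the sensor positions. Use (10) and let $\theta\uparrow c_-$. □

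*Remark 2:* The proof does not use the actuators. Weighting further modes or the control only increases the left side of (6), so the bound also holds for those costs.

### C. Attainment by DCOs

A *past trajectory* is a triple $(x,w,g)$, square integrable on $(-\infty,0)$, with $x$ and $g$ taking values in $L^2(\Omega)$, such that
$$\dot x_j=\lambda_jx_j+\sum_l\phi_j(\zeta_l)w_l+g_j\quad\text{for all }j.\tag{15}$$
An *$n$-mode past trajectory* is defined in the same way with only the modes $j\le n$ present. The auxiliary input $g$ makes every finite dimensional state reachable. In both cases put
$$D^2=\|w\|^2+\sum_i\|x(z_i,\cdot)\|^2.$$

*Lemma 4:* For regular SNs and large $p$, past trajectories of either kind satisfy
$$\|x\|\le\|\partial_zx\|\le C(\|w\|+\|g\|+\|x\|_Z),\tag{16}$$
$$\|x\|_Z\le Cp^{-1/2}(D+\|g\|).\tag{17}$$

*Proof:* For $j>r$, (15) gives $\|x_j\|\le Cj^{-2m}(\|w\|+\|g_j\|)$. Hence $\sum_{j>r}j^2\|x_j\|^2\le C(\|w\|+\|g\|)^2$. The functions $\phi_1,\dots,\phi_r$ are linearly independent on $Z$. The first $r$ modes are therefore bounded by a multiple of $\|x\|_Z$ plus the norm of the others. This proves (16).

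Comparing $x$ with $x(z_i,\cdot)$ on the $i$-th interval gives
$$\|x\|_Z\le(c_0/p)^{1/2}D+(c_0/p)\|\partial_zx\|.$$
Insert (16) and absorb the term in $\|x\|_Z$. □

An inequality for past trajectories can be turned into DCO gains.

*Lemma 5:* Let $Q>0$, let the SNs be regular, and let $p$ be large. Suppose that, for some $\gamma,M>0$, all $n$-mode past trajectories satisfy
$$\|Q^{1/2}x_c\|\le\gamma D+M\|g\|.\tag{18}$$
Then for every $\eta\in(0,1)$ there are gains for which (3), (7) is exponentially stable and, from zero initial state and on every horizon,
$$\|Q^{1/2}x_c\|\le(1+\eta)\gamma\|\tilde w\|,\qquad\|u\|\le C_\eta(1+\gamma)\|\tilde w\|.\tag{19}$$
Here $\tilde w=(w,\bar v)$, and $C_\eta$ does not depend on $n$, $p$, $\gamma$ or $M$.

*Proof:* See Appendix B. □

*Theorem 2:* Under Assumptions 1 and 2, let $f=0$ and let the SNs be regular. Choose $n=n(p)$ so that $\varepsilon\sqrt p\to0$. Then each of $\Gamma(p)$, $\gamma_{\rm PDE}(n,p)$ and $\gamma_{\rm slow}(n,p)$ lies between
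$$(1-o(1))\,\gamma_-(p)\quad\text{and}\quad(1+o(1))\,\gamma_+(p).$$

*Proof:* Theorem 1 gives the lower bounds for $\Gamma$ and $\gamma_{\rm PDE}$. For $\gamma_{\rm slow}$, apply its finite-horizon disturbance to (3), with $\bar v=-C_sx_s$. The signal $x_c$ is unchanged, and $\|\bar v\|\le o(1)+\delta_{n,p}=o(1)$ by (13) and Lemma 1.

For the upper bounds we may assume $Q>0$, since the levels are monotone in $Q$ and $\beta$ is continuous. Fix $\theta>c_+$ and $d_1\in(d,d+d_0)$. In (9) take
$$c=\theta d_1,\qquad\ell=\tfrac12\log p-2m\log\log p.$$
Below, $M$ denotes constants that may depend on $p$.

*Step 1: Recovering the delayed disturbance.* Let $\chi\in C_c^\infty(-d_1,d_1)$ equal $1$ on $[-d,d]$. Define
$$\Psi_l(z,s)=\chi(z-\zeta_l)E(z-\zeta_l,s),\qquad\Lambda_l=(s-\mathcal A)\Psi_l.$$
Then $\Psi_l$ equals $1$ at $\zeta_l$ and $0$ at the other sources. Every term of $\Lambda_l$ contains a derivative of $\chi$, so $\Lambda_l$ is supported in $Z$. By Lemma 3(ii) and Phragmén–Lindelöf, $(1+s)\Theta\Psi_l$ and $(1+s)\Theta\Lambda_l$ are bounded by $Ce^\ell$ in the right half-plane, uniformly in $z$.

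Extend a past trajectory of the PDE by zero to $t>0$. Taking Fourier transforms in (15) gives
$$(\mathrm i\omega-\lambda_j)\widehat{x}_j=\sum_l\phi_j(\zeta_l)\widehat w_l+\widehat g_j-x_j(0).$$
Here $x(\cdot,0)\in L^2(\Omega)$, since $|x_j(0)|\le Cj^{-m}(\|w\|+\|g_j\|)$ for $j>r$. Multiply by $\int_\Omega\Psi_l\phi_j\,dz$, which decays rapidly in $j$, and sum:
$$\widehat w_l=\int_Z\Lambda_l\widehat x\,dz-\int_\Omega\Psi_l\widehat g\,dz+\int_\Omega\Psi_l\,x(z,0)\,dz.$$
After multiplication by $\Theta$, the last term lies in $H^2$ and contributes nothing for $t<0$. Thus, on $(-\infty,0)$,
$$\|\Theta w\|\le Ce^\ell(\|x\|_Z+\|g\|).$$
The triple $(\Theta x,\Theta w,\Theta g)$ is again a past trajectory, and $\Theta$ is a contraction. By (16) and (17),
$$\|\Theta x\|\le C(\log p)^{-2m}D+M\|g\|.\tag{20}$$

*Step 2: Bounding the weighted modes.* By (10), $\rho^{-1/2}(\log p)^{-2m}=o(h)$. Apply (12) to $x_c$, using (20) and $\dot x_c=A_cx_c+B_{w,c}w+g_c$. After absorbing a term $Ch\|x_c\|$, we obtain
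$$\|x_c\|\le ChD+M\|g\|.$$
It follows that $\|Q^{1/2}\dot x_c\|\le(\beta+Ch)D+M\|g\|$. Applying (12) to $Q^{1/2}x_c$ now gives
$$\|Q^{1/2}x_c\|\le(1+o(1))\frac{2\beta h}{\pi}D+M\|g\|.\tag{21}$$

*Step 3: Truncation.* Given an $n$-mode past trajectory, append the stable modes $j>n$ driven by $w$. This produces a past trajectory of the PDE with the same $x_c$. By Lemma 1, $D$ grows by a factor of at most $1+\delta_{n,p}$. Hence (18) holds with $\gamma=(1+o(1))\,2\beta h/\pi$. Fix $\eta$ and take the gains of Lemma 5. They give $\gamma_{\rm slow}\le(1+\eta)\gamma$.

*Step 4: Closing the loop on the PDE.* Point evaluations are bounded on $H_0^1$. The closed loop is therefore a lower order perturbation of the quadratic form of $\mathcal A$, and it generates a strongly continuous semigroup on $L^2(\Omega)\times\mathbb R^{np}$. By Lemma 1 and (19), on every horizon,
$$\|\tilde w\|\le\|(w,v)\|+\delta_{n,p}(\|w\|+\|u\|)\le\|(w,v)\|+o(1)\|\tilde w\|.$$
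So (6) holds with level $(1+o(1))(1+\eta)\gamma$.

For a nonzero initial state, the same estimate acquires a finite term independent of the horizon. Indeed, the slow loop is stable, and the free fast response satisfies
$$\int_0^\infty\sum_{j>n}j^2x_j^2\,dt\le C\sum_{j>n}x_j(0)^2.$$
Hence every orbit with $w=v=0$ is square integrable. By Datko's theorem [17], a Hilbert space semigroup with this property is exponentially stable. Finally let $\eta\downarrow0$, $\theta\downarrow c_+$ and $d_1\downarrow d$. □

*Remark 3:* The logarithm is caused by the gap between sensors and sources. If instead $Z=\Omega$, then (17) gives (18) with $\gamma=Cp^{-1/2}$. Taking $n$ so large that $\sqrt p\sum_{j>n}|\lambda_j|^{-1}\to0$, Step 4 yields a PDE level of $O(p^{-1/2})$.

### D. The slow-system level with too few modes

The condition $\varepsilon\sqrt p\to0$ is nearly necessary for the conclusion about $\gamma_{\rm slow}$. Truncation replaces each point source by the kernel (5), which does not become small on $Z$. The slow system therefore lets the disturbance act directly at the sensors.

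*Theorem 3:* Under Assumptions 1 and 2, let $f=0$ and let the SNs be regular. For all large $p$ and all $n\ge r$,
$$\gamma_{\rm slow}(n,p)\le C\left(p^{-1/4}+\frac1{\varepsilon\sqrt p}\right).\tag{22}$$
In particular, $\gamma_{\rm slow}/\Gamma\to0$ whenever $\varepsilon\sqrt p/(\log p)^{2m-1}\to\infty$. For fixed $n$, $\gamma_{\rm slow}=O(p^{-1/2})$.

*Proof:* We may assume $Q>0$. For fixed $n$, the norms $\|x\|$ and $\|x\|_Z$ are equivalent on $n$-mode trajectories. Then (17) and Lemma 5 prove the last assertion. It remains to prove (22) for large $n$.

Fix a smooth $\chi\not\equiv0$ supported in the interior of $Z$. We claim that the Gram matrix of the functions $\chi S_n(\cdot,\zeta_l)$ is uniformly positive definite for large $n$. By (5), for a real vector $b$,
$$\sum_lb_lS_n(z,\zeta_l)=\operatorname{Im}\big(e^{\mathrm inz}\Phi(z)\big),\qquad\Phi(z)=\sum_l\frac{b_l(e^{\mathrm iz}s_l-s_l')}{\pi(\cos z-\cos\zeta_l)},$$
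where $s_l=\sin n\zeta_l$ and $s_l'=\sin(n+1)\zeta_l$. Note that $|s_l|+|s'_l|\ge\sin\zeta_l>0$.

If the claim fails, there are unit vectors $b$ and a sequence $n\to\infty$ along which $\chi\operatorname{Im}(e^{\mathrm inz}\Phi)\to0$ in $L^2$. Pass to limits of $b$, $s_l$ and $s_l'$. The Riemann–Lebesgue lemma gives $\chi\Phi=0$ for the limiting function. The functions $(\cos z-\cos\zeta_l)^{-1}$ are linearly independent on every subinterval of $Z$. The imaginary part gives $b_ls_l=0$, and then the real part gives $b_ls_l'=0$. Thus $b=0$, a contradiction.

We can therefore choose combinations $\Psi_l$ of the functions $\chi^2S_n(\cdot,\zeta_k)$ with
$$\langle\Psi_l,S_n(\cdot,\zeta_k)\rangle=\delta_{lk},\qquad\|\Psi_l\|_{L^2}\le C,\qquad\|\mathcal A\Psi_l\|_{L^2}\le Cn^{2m}.$$
The last bound follows by differentiating (5). An $n$-mode past trajectory obeys $\partial_tx=\mathcal Ax+\sum_lS_n(\cdot,\zeta_l)w_l+g$, so
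$$w_l=\tfrac{d}{dt}\langle x,\Psi_l\rangle-\langle x,\mathcal A\Psi_l\rangle-\langle g,\Psi_l\rangle.$$
Apply $F=k/(s+k)$ with $k=p^{1/4}$, and then apply (16) to $(Fx,Fw,Fg)$. This gives
$$\|Fx\|\le C(k+n^{2m})\|x\|_Z+C\|g\|.$$
Moreover, by Lemma 4,
$$\|x_c-Fx_c\|\le\|\dot x_c\|/k\le C(D+\|g\|)/k.$$
Together with (17), these estimates give (18) with $\gamma=C(p^{-1/4}+n^{2m}p^{-1/2})$. Lemma 5 proves (22), and Theorem 1 gives the comparison with $\Gamma$. □

*Remark 4:* Theorem 3 does not contradict the certificate of [1], which counts spillover as a disturbance. It limits the transfer to the PDE suggested in [1, Remark 3]. In the present setting with fixed $n$, any transfer of the optimal certificate must lose a factor of order at least $\sqrt p/(\log p)^{2m-1}$.

## IV. Application to Reaction-Diffusion and KSE Systems

Assumptions 1 and 2 remain in force. First let $\mathcal A=a\partial_z^2+q$ and $f=0$. Then $m=1$ and $c_-=c_+=(2a)^{-1/2}$. Theorem 2 gives
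$$\boxed{\ \Gamma(p)\sim\frac{4\,\beta\,d^2}{\pi^2a\log p}\ }$$
and DCOs on regular SNs attain this level asymptotically when $n/p^{1/4}\to\infty$. The leading term does not depend on the reaction coefficient $q$ or on the strongly connected topology. Since $\Gamma(p^2)/\Gamma(p)\to\frac12$, halving the level asymptotically requires squaring the number of nodes.

Next consider the KSE in the sine basis used in [1], with $\mathcal A=-\vartheta\partial_z^4-\partial_z^2$. Here $m=2$ and $a=\vartheta$. For large $p$, (8) gives
$$0.023\,\frac{\beta d^4}{\vartheta(\log p)^3}\le\Gamma(p)\le0.788\,\frac{\beta d^4}{\vartheta(\log p)^3}.$$
The lower bound holds both for the nonlinear KSE and for its linearization. The upper bound is proved for the linearization, where DCOs achieve it when $n/p^{1/8}\to\infty$.

As an instance, follow [1] in taking $\vartheta=0.4$, $r=2$ and $Q=0.1I$, with actuators at $0.2\pi$ and $0.4\pi$ after odd reflection. One sensor in [1] sits on a source, so that geometry must be changed. Place one source at $0.7\pi$ and let $Z=[0.5\pi,0.6\pi]\cup[0.8\pi,0.9\pi]$. Both assumptions then hold with $d=0.1\pi$. The linear two-mode model certifies a small level $\gamma$ with $O(\gamma^{-2})$ nodes. On the PDE, every causal controller needs at least $\exp(c'\gamma^{-1/3})$ nodes, for some $c'>0$.

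## V. Conclusions

For the PDE systems considered here, a gap between the sensors and the disturbance sources limits the attenuation level of a $p$-node network to order $(\log p)^{-(2m-1)}$. In the linear case, with the weighted and unstable modes fully actuated and a regular SN, the DCO architecture of [1] reaches this order. For second order equations, no causal controller improves even its leading constant. The slow-system optimum has the right order when $\varepsilon\sqrt p\to0$, and this condition is sharp up to a power of $\log p$.

The construction uses unrestricted gains and noise-free links, as in [1]. The exact constant for $m\ge2$ and a matching upper bound for nonlinear PDEs remain open.

## Appendix A

*Proof of Lemma 3:* Substitute $\xi=|\omega|^\alpha\nu$. For fixed real $\sigma'$ and $\omega\to\pm\infty$,
$$|\omega|^{-1}\big(\sigma'+\mathrm i\omega-P(\xi^2)\big)=\pm\mathrm i+a\nu^{2m}+o(1)(1+|\nu|^{2m}),\tag{A1}$$
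uniformly in $\nu\in\mathbb C$. The zeros of $\pm\mathrm i+a\nu^{2m}$ have modulus $a^{-\alpha}$, and their arguments are odd multiples of $\pi/(4m)$. They therefore satisfy $c_-\le|\operatorname{Im}\nu|\le c_+$.

(i) For $s=\sigma+\mathrm i\omega$, Poisson summation gives
$$G(z,\zeta;s)=\sum_{k\in\mathbb Z}\big[H(z-\zeta+2\pi k)-H(z+\zeta+2\pi k)\big],$$
$$H(z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\mathrm i\xi z}\,d\xi}{s-P(\xi^2)}.$$
For large $|\omega|$, the modulus of (A1) is at least $(1+|\nu|^{2m})/C$ on the strip $|\operatorname{Im}\nu|\le\theta$. Shifting the contour to the appropriate edge of this strip gives $|H(z)|\le Ce^{-\theta|\omega|^\alpha|z|}$. All arguments of $H$ in the sum have modulus at least $|z-\zeta|\ge d$. Summing the geometric series proves the bound for large $|\omega|$. For the remaining $\omega$, the series defining $G$ is uniformly bounded.

(ii) Let $\xi_1^2,\dots,\xi_m^2$ be the roots of $P(\cdot)=s$, with multiplicity, and put
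$$E(z,s)=\frac1m\sum_{k=1}^m\cos(\xi_kz).$$
By symmetry in the roots, $E$ is single valued and continuous in $s$. It is holomorphic off a finite set, hence entire. It solves the differential equation and equals $1$ at $z=0$. The roots satisfy $|\xi_k|\le C(1+|s|)^\alpha$. For $s=\mathrm i\omega$ and $|\omega|\to\infty$, (A1) gives $|\operatorname{Im}\xi_k|\le(c_++o(1))|\omega|^\alpha$. Both bounds follow, since $\theta>c_+$ absorbs polynomial factors. □

## Appendix B

*Proof of Lemma 5:* Choose $\gamma<\gamma_1<\gamma_2=(1+\eta/2)\gamma$.

*Step 1: A storage function.* Lemma 4 gives $\|x\|\le C(D+\|g\|)$. By this bound, (18) and Young's inequality, the quadratic form
$$J=\gamma_1^2D^2+\tau\|g\|^2-\|Q^{1/2}x_c\|^2-\kappa\|x\|^2$$
is coercive on the Hilbert space of $n$-mode past trajectories, for small $\kappa>0$ and large $\tau$. The map from a trajectory to $x_s(0)$ is bounded. It is onto $\mathbb R^n$ because $g$ is free. Hence the minimum of $J$ subject to $x_s(0)=\xi$ equals $\xi^TX\xi$ for some $X>0$.

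Prolong a minimizing trajectory for a short time with constant $w$ and $g=0$. After a time shift, it is a competitor for its new endpoint. Letting the duration tend to zero gives, for all $\xi$ and $w$,
$$2\xi^TX(A_s\xi+B_{w,s}w)\le\gamma_1^2(|w|^2+|C_s\xi|^2)-\xi_c^TQ\xi_c-\kappa|\xi|^2.\tag{B1}$$

*Step 2: Observer gains.* Strong connectivity provides weights $\varpi_i>0$ with $\sum_i\varpi_i=1$ and $\sum_i\varpi_im_{ij}=\varpi_j\sum_km_{jk}$. Set
$$L_i=\gamma_1^2\varpi_i^{-1}X^{-1}C_{s,i}^T,\qquad G_{ij}=-\mu I.$$
The errors $e_i=x_s-\hat x_i$ satisfy
$$\dot e_i=A_se_i+B_{w,s}w-L_i(C_{s,i}e_i+\bar v_i)-\mu\sum_jm_{ij}(e_i-e_j).$$
Put $\bar e=\sum_i\varpi_ie_i$, $\Delta_i=e_i-\bar e$ and $\Delta^2=\sum_i\varpi_i|\Delta_i|^2$. The coupling cancels in the equation for $\bar e$. Using (B1) and $-|C_s\bar e|^2-2\bar v^TC_s\bar e\le|\bar v|^2$, we obtain
$$\tfrac d{dt}\,\bar e^TX\bar e\le\gamma_1^2|\tilde w|^2-\bar e_c^TQ\bar e_c-\kappa|\bar e|^2+M_1|\bar e|\Delta,$$
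$$\tfrac d{dt}\Delta^2\le-\mu\sum_{i,j}\varpi_im_{ij}|\Delta_i-\Delta_j|^2+M_1\Delta(|\bar e|+\Delta+|\tilde w|),$$
where $M_1$ does not depend on $\mu$. By connectivity, the double sum is at least a positive multiple of $\Delta^2$. Add the inequalities, substitute $\bar e_c=e_{1,c}-\Delta_{1,c}$, and use Young's inequality. For large $\mu$,
$$\tfrac d{dt}(\bar e^TX\bar e+\Delta^2)\le\gamma_2^2|\tilde w|^2-e_{1,c}^TQe_{1,c}-\tfrac\kappa2|\bar e|^2-\Delta^2.$$
The error system is thus exponentially stable, and $\|Q^{1/2}e_{1,c}\|\le\gamma_2\|\tilde w\|$.

*Step 3: Control gain.* Let $B_{u,c}^\dagger$ be a right inverse of $B_{u,c}$, and set $u=-B_{u,c}^\dagger(A_c+kI)\hat x_{1,c}$ with $k\ge1$. Then
$$\dot x_c=-kx_c+(A_c+kI)e_{1,c}+B_{w,c}w.$$
The other slow modes are stable by Assumption 2, so the cascade is exponentially stable. Since $Q>0$,
$$\|Q^{1/2}x_c\|\le\big(\gamma_2+C(1+\gamma)/k\big)\|\tilde w\|.$$
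Take $k$ to be a large multiple of $(1+\gamma)/(\eta\gamma)$. This gives the first bound in (19). The second follows from $\|u\|\le Ck(\|x_c\|+\|e_{1,c}\|)\le Ck\gamma\|\tilde w\|$. The constants in this step depend only on $Q$, $A_c$, $B_{u,c}$ and $B_{w,c}$. □

## References

[1] H.-N. Wu and H.-D. Wang, "Distributed consensus observers based $H_\infty$ control of dissipative PDE systems using sensor networks," arXiv preprint, June 2014.

[2] R. Katz and E. Fridman, "Constructive method for finite-dimensional observer-based control of 1-D parabolic PDEs," *Automatica*, vol. 122, 2020.

[3] L. Grüne and T. Meurer, "Finite-dimensional output stabilization for a class of linear distributed parameter systems – a small-gain approach," arXiv:2104.06102.

[4] A. Selivanov and E. Fridman, "Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality," arXiv:2501.16041.

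[5] K. A. Morris, "$H^\infty$-output feedback of infinite-dimensional systems via approximation," *Syst. Control Lett.*, vol. 44, 2001.

[6] M. Zhang and K. Morris, "Sensor choice for minimum error variance estimation," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] Y. Li and R. G. Sanfelice, "Interconnected observers for robust decentralized estimation with performance guarantees and optimized connectivity graph," arXiv:1503.08706.

[8] J. H. Braslavsky, M. M. Seron, D. Q. Mayne, and P. V. Kokotović, "Limiting performance of optimal linear filters," *Automatica*, vol. 35, 1999.

[9] U. Tautenhahn, "Optimal stable approximations for the sideways heat equation," *J. Inverse Ill-Posed Probl.*, vol. 5, 1997.

[10] G. Tenenbaum and M. Tucsnak, "New blow-up rates for fast controls of Schrödinger and heat equations," *J. Differential Equations*, vol. 243, 2007.

[11] B. Laroche, P. Martin, and P. Rouchon, "Motion planning for the heat equation," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

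[12] C. Foias, A. Tannenbaum, and G. Zames, "Weighted sensitivity minimization for delay systems," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[13] K. M. Nagpal and P. P. Khargonekar, "Filtering and smoothing in an $H^\infty$ setting," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[14] J. C. Willems, "Dissipative dynamical systems, Parts I and II," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[15] S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, "Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems," *Automatica*, vol. 122, 2020.

[16] M. Rosenblum and J. Rovnyak, *Topics in Hardy Classes and Univalent Functions*. Birkhäuser, 1994.

[17] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.
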